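# The Exact Worst-Case Noise Threshold for Matching $(\epsilon,\delta)$-Friendly Graphs with $\epsilon\le 1/5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much adjacency disagreement can be tolerated, in the worst case over graphs of all sizes, when a friendly graph is matched to a perturbed copy. Suppose that the eigenvalues of the graph are more than $\delta$ apart, and that the entry sum of each unit eigenvector has modulus between $\epsilon$ and $1/\epsilon$, where $\epsilon\le1/5$. Let $s\approx0.551\epsilon^2$ solve $\pi s\cot(\pi s)=1-\epsilon^4$. If the perturbation has spectral norm at most $s\delta$, or Frobenius norm at most $\sqrt2s\delta$, the optimal permutation is obtained by rounding the polar factor of the solution of the pseudo-stochastic relaxation. This is the relaxation that Tran, Sun, Anderson and Ahn solve over multi-agent networks. We construct connected graphs with nonnegative weights which show that no method can recover the permutation under a larger constant in either norm. In the spectral norm, graph matching moreover becomes NP-hard as soon as the constant exceeds $s$.

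## I. Introduction

A weighted graph records pairwise relations among $n$ objects in a symmetric adjacency matrix. Two records $A$ and $B$ of the same objects, such as two views of a scene, usually differ both in the order of the vertices and in the measured weights. *Graph matching* (GM) seeks the permutation that brings the two matrices closest together.

The problem is NP-hard in the Frobenius and spectral norms [10], [11], and is commonly approached through eigenvectors [3] or convex relaxation. Aflalo, Bronstein and Kimmel [2] minimize $\|PA-BP\|_F$ over the *pseudo-stochastic* matrices, whose rows sum to one. This relaxation (RGM) is exact for isomorphic *friendly* graphs, which are also called controllable [4]; see [5] for related classes. For $(\epsilon,\delta)$-friendly graphs of spectral radius $\sigma$, it is shown in [2, Lemma 2] that RGM withstands perturbations of Frobenius norm

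$$\rho\le\min\Big\{\sqrt2\,\sigma,\ \frac{\delta^2\epsilon^4}{12\,\sigma n^{3/2}}\Big\}.\tag{1}$$

Sufficient conditions for semidefinite relaxations appear in [6], [7]. Random graphs under random noise are treated in [8], [9].

Tran, Sun, Anderson and Ahn [1] solve RGM over a network in which each agent holds one column of $A$ and one of $B$. Their guarantee under noise is (1), and they leave large disagreement for future work. The present paper asks how far (1) can be raised, by their method or by any other.

There are three contributions, all for $\epsilon\le1/5$.

First, we replace (1) by $\rho\le\sqrt2s\delta$, which involves neither $n$ nor $\sigma$. A bound $s\delta$ on the spectral norm also suffices. To reach these values, an agent takes a polar factor before rounding. Projection onto the permutations, as in [1], [2], reaches the fraction $1-30\epsilon^2$ of them.

Second, we show that the constant $s$ is exact. Beyond it, the permutation may be impossible to identify, and under the spectral-norm bound GM is NP-hard.

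Third, for disagreement of any size, we bound the number of vertices that RGM mismatches. No method can improve the coefficient in this bound by more than a factor of four.

Section II fixes the notation and the problem. Section III proves the guarantees, and Section IV constructs the examples. Section V concludes. Two technical proofs are given in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* Let $\mathbf 1$ be the all-ones vector in $\mathbb R^n$, $n\ge2$. Let $\mathcal P$ be the set of permutation matrices and $\mathcal D_n=\{P:P\mathbf 1=\mathbf 1\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the inner product associated with $\|\cdot\|_F$. The polar factor of an invertible matrix is $\operatorname{Pol}(P)=P(P^\top P)^{-1/2}$.

Let $\|X\|_+$ be the largest absolute row or column sum of $X$. This norm is submultiplicative, is invariant under transposition, and dominates $\|X\|$.

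### A. Matrix Analysis

Besides Weyl's inequality, we use three standard facts. The first two follow from the Cauchy–Schwarz inequality; for the third, see [16].

- **(F1)** $|\langle X,Z\rangle|\le\sqrt{\operatorname{rank}X}\,\|X\|_F\|Z\|$.
- **(F2)** If every row of $X$ has norm at most $c$, the entrywise product of $X$ and $Z$ has spectral norm at most $c\|Z\|$.
- **(F3)** If $A$ is symmetric, $\|x\|=1$ and $\|(A-\lambda I)x\|\le\gamma$, then $A$ has an eigenvalue within $\gamma$ of $\lambda$. If the other $n-1$ eigenvalues are at least $g$ away from $\lambda$, then $x$ is within $2\gamma/g$ of a corresponding unit eigenvector.

### B. Graph Matching

Let $A$ be real symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $U=[u_1,\dots,u_n]$. Choose the signs so that $v_i:=u_i^\top\mathbf 1\ge0$.

**Definition 1** ([2]). The matrix $A$ is *$(\epsilon,\delta)$-friendly* if $\lambda_{i+1}-\lambda_i>\delta$ and $\epsilon<v_i<1/\epsilon$ for all $i$.

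The second matrix is a perturbed and relabelled copy of the first:

$$B=\Pi^*(A+R)\Pi^{*\top},\qquad\Pi^*\in\mathcal P,\quad R=R^\top.\tag{2}$$

The matching problem is

$$\text{(GM)}\qquad\min_{\Pi\in\mathcal P}\|\Pi A-B\Pi\|_F .$$

Our guarantees hold for real symmetric matrices with entries of any sign. In our examples, $A$ and $B$ are adjacency matrices of connected graphs with nonnegative weights and no loops.

### C. Convex relaxation of graph matching

The relaxation used in [1], [2] is

$$\text{(RGM)}\qquad P^*=\operatorname*{argmin}_{P\in\mathcal D_n}\|PA-BP\|_F .$$

We write $\operatorname{Proj}_{\mathcal P}P^*$ for a permutation nearest to $P^*$ in the Frobenius norm.

Throughout, $0<\epsilon\le1/5$, and $s=s(\epsilon)$ is the unique solution in $(0,1/2)$ of

$$\epsilon^4=1-\pi s\cot(\pi s)=\sum_{k\ge1}\frac{2s^2}{k^2-s^2}.\tag{3}$$

The series lies between $\pi^2s^2/3$ and $\pi^2s^2/(3(1-s^2))$. Hence

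$$0.551\,\epsilon^2<s\le\frac{\sqrt3}{\pi}\,\epsilon^2<\frac1{45}.\tag{4}$$

Since $2\sigma\ge(n-1)\delta$, the value $\sqrt2s\delta$ exceeds the bound (1) by a factor of at least $4(n-1)n^{3/2}/\epsilon^2$. In all proofs we rescale so that $\delta=1$.

## III. Solving GM up to the Threshold

We first bound the curvature of the objective along $\mathcal D_n$. We then separate the permutations from each other and analyze the rounding of $P^*$.

### A. Curvature along the pseudo-stochastic matrix set

The quantity in the next lemma is a variant of the distance to uncontrollability [12].

**Lemma 1.** *Let $A$ be $(\epsilon,\delta)$-friendly. For every $\mu\in\mathbb R$ and every nonzero $x\perp\mathbf 1$,*
$$\|(A-\mu I)x\|>s\delta\|x\|.$$
*Consequently, for every Hermitian $C$ and every nonzero complex $X$ with $X\mathbf 1=0$,*

$$\|XA-CX\|_F>s\delta\|X\|_F.\tag{5}$$

*Proof.* Put $x_i=u_i^\top x$ and $d_i=\lambda_i-\mu$. The first claim is clear if all $|d_i|>s$. Otherwise, let $d=d_j$ satisfy $|d|\le s$. Then $|d_{j+k}|\ge|k+d|>s$ for $k\ne0$. Since $x$ is not a multiple of $u_j$,
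$$\Sigma:=\sum_{i\ne j}(d_i^2-s^2)x_i^2>0 .$$
We must show that $(s^2-d^2)x_j^2<\Sigma$, and we may assume $|d|<s$. Applying Cauchy–Schwarz to $v_jx_j=-\sum_{i\ne j}v_ix_i$ gives
$$x_j^2<\epsilon^{-4}\,\Sigma\sum_{k\in\mathbb Z\setminus\{0\}}\frac1{(k+d)^2-s^2}.$$
For $k\ge1$, put $a=k^2-s^2$, so that $a\ge2ks$. The terms with indices $\pm k$ add up to
$$\frac{2(a+d^2)}{(a+d^2)^2-4k^2d^2}\le\frac{2a}{a^2-4k^2d^2}\le\frac{2s^2}{a(s^2-d^2)}.$$
By (3), the whole sum is at most $\epsilon^4/(s^2-d^2)$. This proves the first claim, which extends to complex $x$ by taking real and imaginary parts.

If $(\mu_i,y_i)$ are orthonormal eigenpairs of $C$, then

$$\|XA-CX\|_F^2=\sum_i\|y_i^*X(A-\mu_iI)\|^2.\tag{6}$$

Each row vector $y_i^*X$ annihilates $\mathbf 1$, so (5) follows. ∎

**Theorem 1.** *Let $A$ be $(\epsilon,\delta)$-friendly with $\epsilon\le1/5$, and let $R$ in (2) be of any size. Then $P^*$ is unique and*
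$$\|P^*-\Pi^*\|_F\le\frac{\|R\|_F}{s\delta}.$$
*Moreover, $\operatorname{Proj}_{\mathcal P}P^*$ differs from $\Pi^*$ on at most $2\|R\|_F^2/(s\delta)^2$ vertices.*

*Proof.* Put $\mathcal L(P)=PA-BP$. By (5), $\|\mathcal L(P)\|_F^2$ is strongly convex on $\mathcal D_n$, so $P^*$ is unique. Optimality gives $\mathcal L(P^*)\perp\mathcal L(\Pi^*-P^*)$. Hence
$$\|R\|_F=\|\mathcal L(\Pi^*)\|_F\ge\|\mathcal L(\Pi^*-P^*)\|_F\ge s\|\Pi^*-P^*\|_F.$$
If the projection differs from $\Pi^*$ on $k$ vertices, the triangle inequality gives $\sqrt{2k}\le2\|P^*-\Pi^*\|_F$. ∎

### B. Separation of the permutations

A bound on $\|R\|$ allows $\|R\|_F$ to grow with $n$. To show that $\Pi^*$ still solves GM, we need a separation that grows with the number of displaced vertices.

**Lemma 2.** *For $a,b\in[-1,1]$, with the convention $0/0=0$,*
$$|e^{\mathrm i\pi a}-e^{\mathrm i\pi b}|^2\ge\frac{4(a^2-b^2)^2}{a^2+b^2}+\frac{(\sin\pi a-\sin\pi b)^2}{100}.$$

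*Proof.* See Appendix A. ∎

**Lemma 3.** *If $A$ is $(\epsilon,\delta)$-friendly and $\Pi\in\mathcal P\setminus\{I\}$, then*
$$\|\Pi A-A\Pi\|_F^2>8s^2\delta^2\operatorname{rank}(\Pi-I).$$

*Proof.* Suppose that $\Pi$ has $k_2$ cycles of length two and $k_3$ vertices in longer cycles. Then $\operatorname{rank}(\Pi-I)\le k_2+k_3$.

Work in a complex orthonormal basis in which $\Pi=\operatorname{diag}(e^{\mathrm i\pi a_k})$, with $a_k\in(-1,1]$. Define
$$X=\operatorname{diag}(|a_k|),\qquad C_{kl}=\frac{2|a_ka_l|}{a_k^2+a_l^2}A_{kl},\qquad S=\frac{\Pi-\Pi^{-1}}2 .$$
This choice of the Hermitian matrix $C$ is borrowed from the variational formula for quantum Fisher information [15]. Adding the entries $(k,l)$ and $(l,k)$ in pairs gives
$$\|XA-CX\|_F^2=\frac12\sum_{k,l}\frac{(a_k^2-a_l^2)^2}{a_k^2+a_l^2}|A_{kl}|^2 .$$
Lemma 2 therefore yields
$$\|\Pi A-A\Pi\|_F^2\ge8\|XA-CX\|_F^2+\tfrac1{100}\|SA-AS\|_F^2.$$

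The operator $X$ is nonzero, and it annihilates $\mathbf 1$ because $\Pi\mathbf 1=\mathbf 1$. By (5), the first term exceeds $8s^2\|X\|_F^2\ge8s^2k_2$.

In the real basis $U$, the operator $S$ is antisymmetric and so has zero diagonal. The eigenvalue gaps then give $\|SA-AS\|_F^2\ge\|S\|_F^2=k_3/2$. Since $1/200>8s^2$ by (4), the second term is at least $8s^2k_3$. ∎

### C. Rounding scheme

**Algorithm 1** (Polar rounding).

1. Solve RGM for $P^*$.
2. Compute $\operatorname{Pol}(P^*)$ with entrywise error at most $0.1$.
3. Round each entry to the nearest integer and return the result.

**Theorem 2.** *Let $A$ be $(\epsilon,\delta)$-friendly with $\epsilon\le1/5$. Suppose that, for some $\theta\in[0,1]$, the perturbation in (2) satisfies*

$$\|R\|\le\theta s\delta\qquad\text{or}\qquad\|R\|_F\le\sqrt2\,\theta s\delta.\tag{7}$$

*Then:*

1. *$\Pi^*$ is the unique solution of GM.*
2. *$P^*$ is invertible and $\|\operatorname{Pol}(P^*)-\Pi^*\|<0.4$. Hence Algorithm 1 returns $\Pi^*$.*
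3. *If $\theta\le1-30\epsilon^2$, then also $\operatorname{Proj}_{\mathcal P}P^*=\Pi^*$.*

*Proof.* Relabelling $B$ multiplies $P^*$ and its polar factor on the left by the same permutation. We may thus take $\Pi^*=I$.

*Step 1: Optimality of $\Pi^*$.* Let $\Pi\ne I$ and $K=\Pi A-A\Pi$. Then
$$\|\Pi A-B\Pi\|_F^2-\|R\|_F^2=\|K\|_F^2-2\langle K,R\Pi\rangle .$$
Since $\operatorname{rank}K\le2\operatorname{rank}(\Pi-I)$, Lemma 3 gives $\|K\|_F>2s\sqrt{\operatorname{rank}K}$. By (F1), the difference above is positive when $\|R\|\le s$. Lemma 3 also gives $\|K\|_F>2\sqrt2s$, so the difference is positive when $\|R\|_F\le\sqrt2s$. This proves the first claim.

*Step 2: Rotation of the eigenvectors.* Let $c$ be the midpoint of the extreme eigenvalues of $R$, and put $R_0=R-cI$. Either condition in (7) implies
$$\|R_0\|\le\theta s,\qquad\|R\|\le\sqrt2s.$$
For $\tau\in[0,1]$, the ordered eigenvalues $\nu_i(\tau)$ of $A+\tau R_0$ satisfy $|\nu_i-\lambda_i|\le s$. Thus $|\nu_i-\nu_k|\ge(1-2s)|i-k|$. There is therefore a smooth orthonormal eigenbasis $Y(\tau)=[y_i(\tau)]$ with $Y(0)=U$, and
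$$\dot y_i=\sum_{k\ne i}\frac{y_k^\top R_0y_i}{\nu_i-\nu_k}\,y_k .$$
Write $Y=Y(1)$ and $y_i=y_i(1)$. These are eigenvectors of $B$. Applying (F2) to $Y(\tau)^\top\dot Y(\tau)$ and integrating gives

$$\|Y-U\|\le\frac{\pi s}{\sqrt3(1-2s)}\le1.05\,\epsilon^2.\tag{8}$$

*Step 3: The eigenvector sums keep their signs.* For all $\tau$, we have $\|(A-\nu_i(\tau)I)y_i(\tau)\|\le\theta s$. By Lemma 1, $y_i(\tau)$ is never orthogonal to $\mathbf 1$. Hence
$$w_i:=y_i^\top\mathbf 1>0 .$$
The same residual bound, together with $|\lambda_k-\nu_i|\ge(1-s)|k-i|$ and Cauchy–Schwarz, gives
$$\sum_{k\ne i}|u_k^\top y_i|\le\frac{\pi\theta s}{\sqrt3(1-s)}\le\frac{\theta\epsilon^2}{1-s}.$$
Now $w_i=\sum_kv_ku_k^\top y_i$ and $u_i^\top y_i=1-\frac12\|y_i-u_i\|^2$. Using $v_k/v_i<\epsilon^{-2}$, (4) and (8), we obtain

$$1-\theta-0.6\,\epsilon^2\le w_i/v_i\le2.03.\tag{9}$$

*Step 4: Factorization of $P^*$.* Let $\mu_i$ be the eigenvalue of $B$ belonging to $y_i$, so that $|\mu_i-\lambda_i|\le\sqrt2s$. By the identity (6), the vector $p_i=P^{*\top}y_i$ minimizes $\|(A-\mu_iI)p\|$ subject to $\mathbf 1^\top p=w_i$. Set $N_{ii}=0$ and
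$$N_{ik}=\frac{v_k(\lambda_i-\mu_i)^2}{v_i(\lambda_k-\mu_i)^2}\quad(k\ne i),\qquad g_i=\frac{w_i}{v_i+\sum_kN_{ik}v_k}>0.$$
The vector $g_i(u_i+\sum_kN_{ik}u_k)$ is feasible, and $(A-\mu_iI)^2$ maps it to a multiple of $\mathbf 1$. It is therefore the minimizer. With $G=\operatorname{diag}(g_i)$, this says

$$P^*=YG(I+N)U^\top.\tag{10}$$

Since $|\lambda_k-\mu_i|\ge(1-\sqrt2s)|k-i|$,

$$\|N\|_+\le\frac{\pi^2}3\cdot\frac{2s^2}{\epsilon^2(1-\sqrt2s)^2}\le2.14\,\epsilon^2<0.086 .\tag{11}$$

In particular, $P^*$ is invertible, and $w_i/(3.14\,v_i)\le g_i\le w_i/v_i$.

*Step 5: The polar factor.* Near the threshold, $G$ can be almost singular. As in relative perturbation theory [14], we seek a bound that is independent of $G$. For $\tau\in[0,1]$, put
$$Q_\tau=\operatorname{Pol}\big(G(I+\tau N)\big),\qquad E=E_\tau=(I+\tau N)Q_\tau^\top-I.$$
These matrices are continuous in $\tau$, and $E_0=0$.

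By the polar decomposition, $G(I+E)$ is symmetric, so $g_iE_{ik}=g_kE_{ki}$. Since all $g_i$ are positive, $|E_{ik}|\le|E_{ik}+E_{ki}|$. Also $(I+E)(I+E)^\top=(I+\tau N)(I+\tau N)^\top$. Consequently,
$$\|E\|_+\le\|E+E^\top\|_+\le2\|N\|_++\|N\|_+^2+\|E\|_+^2<0.18+\|E\|_+^2 .$$
This excludes $\|E\|_+=1/4$. By continuity, $\|E_1\|_+<1/4$.

We have $Q_1^\top-I=E_1-NQ_1^\top$ and $\operatorname{Pol}(P^*)=YQ_1U^\top$. Together with (8) and (11), these give
$$\|\operatorname{Pol}(P^*)-I\|\le0.25+0.086+0.042<0.4 .$$
This proves the second claim.

*Step 6: Projection onto $\mathcal P$.* Let $\theta\le1-30\epsilon^2$. By (8)–(11),
$$\min_ig_i>9.3\,\epsilon^2,\qquad\|P^*-UGU^\top\|\le\|G\|\big(\|Y-U\|+\|N\|\big)\le6.5\,\epsilon^2.$$
Suppose that $\Pi$ moves $k>0$ vertices. Then $I-\Pi$ has rank at most $k$ and Frobenius norm $\sqrt{2k}$. Its symmetric part is positive semidefinite with trace $k$. By (F1),
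$$\langle I-\Pi,P^*\rangle\ge k\epsilon^2\big(9.3-6.5\sqrt2\big)>0 .$$
Thus $I$ is the unique permutation nearest to $P^*$. ∎

**Remark 1.** On rational inputs, Algorithm 1 runs in polynomial time. The matrix $P^*$ solves a rational linear system, so $P^*$ and its inverse have polynomial bit length. A singular value decomposition to polynomially many bits then gives the polar factor to the required accuracy.

**Remark 2.** The convergence theorem [1, Theorem 2] is stated for isomorphic graphs. Its Lyapunov argument needs only a point satisfying the optimality conditions, and isomorphism serves to identify the limit. For the pair (2), the same argument gives $P_i(t)\to P^*$ for the estimate held by each agent $i$. Since $\operatorname{Pol}$ is continuous at $P^*$, under (7) every agent obtains $\Pi^*$ after a finite time by rounding $\operatorname{Pol}(P_i(t))$. This takes no further communication.

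## IV. Examples beyond the Threshold

Fix $\epsilon\le1/5$ and $t>s$. Decreasing $t$ only strengthens the results below, so we assume $t\le1/2$. We first construct a signed matrix for which Lemma 1 is almost tight, and then realize copies of it inside a graph.

### A. An extremal signed matrix

**Lemma 4.** *There exist $q$ and a symmetric matrix $H$, indexed by $0,\dots,q$, such that:*

1. *$H_{00}=0$, and $r:=\|He_0\|$ satisfies $0<r<t$;*
2. *the eigenvalues of $H$ are more than $1$ apart;*
3. *every unit eigenvector $u$ satisfies $\epsilon<|u^\top b|<1/\epsilon$, where $b=(0,1,\dots,1)^\top/\sqrt{13}$;*
4. *$H_{pp'}$ and $H_{0p}/\sqrt{26}$ are rational for $p,p'\ge1$.*

*Proof.* Take $\beta>1$, $\epsilon'\in(\epsilon,1)$, and positive integers $J$ and $q>2J$. Let $\Lambda=\operatorname{diag}(\beta k)$, with $-J\le k\le q-J$. For $1\le|k|\le J$, put
$$v_k=\frac1{\epsilon'},\qquad x_k=-\frac{s^2}{k^2-s^2}.$$
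Put $v_0=\epsilon'$ and $x_0=-\epsilon'^{-2}\sum_{1\le|k|\le J}x_k$. For $k>J$, put $x_k=0$. Whatever the remaining entries of $v$ are, we have $x\perp v$ and $x^\top\Lambda x=0$.

Let $J\to\infty$, $\beta\downarrow1$ and $\epsilon'\downarrow\epsilon$. By (3), $x_0\to\epsilon^2$ and
$$\|\Lambda x\|^2-s^2\|x\|^2\longrightarrow\sum_{k\ne0}\frac{s^4}{k^2-s^2}-s^2\epsilon^4=0 .$$
Fix these three parameters so that $\|\Lambda x\|<t\|x\|$.

Give the entries $v_k$ with $k>J$ a common positive value such that $\|v\|^2=q/13$. For large $q$ this is possible, and the value is close to $1/\sqrt{13}\in(\epsilon,1/\epsilon)$.

There is an orthogonal matrix $O$ with $Ox=\|x\|e_0$ and $Ov=b$. The matrix $H=O\Lambda O^\top$ has the first three properties. They persist under small symmetric perturbations that keep $H_{00}=0$, which gives the fourth. ∎

The matrix $H$ depends only on $\epsilon$ and $t$, and is fixed from now on.

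### B. Realization with nonnegative weights

Let $\Gamma$ be the adjacency matrix of a simple unweighted graph on $\{1,\dots,m\}$. For each $a\le m$, take two *twin* vertices $a^+,a^-$ and $q$ *triples* of vertices, labelled $(a,p)$ with $1\le p\le q$. Thus $n=m(3q+2)$. Put
$$z_a=\frac{e_{a^+}-e_{a^-}}{\sqrt2},\qquad\bar z_a=\frac{e_{a^+}+e_{a^-}}{\sqrt2},$$
$$D_0=\begin{bmatrix}0&2&0\\2&0&3\\0&3&0\end{bmatrix},\qquad\psi=\frac1{\sqrt{13}}\begin{bmatrix}3\\0\\-2\end{bmatrix},\qquad\chi=\begin{bmatrix}2\\1\\3\end{bmatrix}.$$
Then $D_0\psi=0$ and $\chi^\top\psi=0$. Let $\psi_{ap}$ be the copy of $\psi$ on the triple $(a,p)$, and put $h_a=\sum_pH_{0p}\psi_{ap}$.

A large multiple of $D_0$ will make each triple act as the single coordinate $\psi_{ap}$. The positive vector $\chi$ then removes negative weights without affecting that coordinate.

With $L=\lceil2\|H\|\rceil+m+2$, define the following symmetric matrices. Unspecified entries are zero.

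- $D$ has the diagonal block $(2j+1)D_0$ on the $j$th triple, for $j=1,\dots,mq$.
- $F$ has the block $\chi\chi^\top$ between any two distinct triples, and the block $\chi^\top$ between any twin vertex and any triple.
- $W$ has weight $La$ between $a^+$ and $a^-$. It has weight $\frac{13}{12}(La-H_{pp})$ between the first and third vertices of $(a,p)$. It has the block $H_{pp'}\psi\psi^\top$ between $(a,p)$ and $(a,p')$ for $p\ne p'$.
- $V=\sum_a(z_ah_a^\top+h_az_a^\top)$.
- $T_\pm=\sum_{a,a'}\Gamma_{aa'}(\bar z_a\bar z_{a'}^\top\pm z_az_{a'}^\top)$. Both matrices have entries in $\{0,1\}$.

Let $\omega\ge m+1+\|LF+W\|+\|V\|$ be an integer bounded by a polynomial in $m$. Let $M=C_0\omega^2n$, where the integer $C_0$ is sufficiently large in terms of $\epsilon$ and $t$. Define

$$A=MD+LF+W+V+\frac{T_+}M,\qquad B=MD+LF+W+\frac{T_-}M.\tag{12}$$

Both matrices are rational, have zero diagonal, and can be computed from $\Gamma$ in polynomial time. Negative entries of $W$ and $V$ have modulus at most $\|H\|$, and occur only where $LF$ is at least $L$. All weights are therefore nonnegative. Both graphs are connected, because each twin vertex is joined to every vertex of every triple.

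**Lemma 5.** *The matrix $A$ in (12) is $(\epsilon,1)$-friendly.*

*Proof.* See Appendix B. ∎

For $\xi\in\{\pm1\}^m$, let $\Pi_\xi$ exchange $a^+$ and $a^-$ exactly when $\xi_a=-1$. Let $\Gamma_\xi$ retain those edges $aa'$ of $\Gamma$ for which $\xi_a=\xi_{a'}$, and let $u(\xi)$ be their number.

**Lemma 6.** *Put $\varphi(x)=x/M+\sqrt{x^2/M^2+r^2}$. Then*

$$\|A-\Pi_\xi^\top B\Pi_\xi\|=\varphi(\|\Gamma_\xi\|)\le\varphi(m)<t,\tag{13}$$

$$\|A-\Pi_\xi^\top B\Pi_\xi\|_F^2=2mr^2+\frac{8u(\xi)}{M^2}<2mt^2.\tag{14}$$

*For every other permutation $\Pi$, some entry of $A-\Pi^\top B\Pi$ has modulus greater than $m$.*

*Proof.* The matrices $D$, $F$ and $W$ are invariant under $\Pi_\xi$. Hence $A-\Pi_\xi^\top B\Pi_\xi$ is supported on the span of the orthonormal vectors $z_a$ and $h_a/r$. On this span it equals
$$\begin{bmatrix}2\Gamma_\xi/M&rI\\rI&0\end{bmatrix}.$$
This gives both equalities. The inequalities follow because $\varphi(m)\le r+2m/M<t$ for large $C_0$, and because the rank is at most $2m$.

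Now suppose that all entries of $A-\Pi^\top B\Pi$ have modulus at most $m$. In both graphs, the edges of $D$ have the weights $2(2j+1)M$ and $3(2j+1)M$. These are distinct multiples of $M$, while all other weights are at most $\omega$. Thus $\Pi$ maps each of these edges to itself, and so fixes every vertex of every triple.

Among the twin vertices, the edges $a^+a^-$ have weights $La$, and all other weights are at most one. Since $L\ge m+2$, each pair of twins is mapped to itself. Hence $\Pi=\Pi_\xi$ for some $\xi$. ∎

### C. Impossibility of recovery

**Theorem 3.** *Let $\epsilon\le1/5$, $\delta>0$, $t>s(\epsilon)$ and $m\ge1$. There are connected loopless graphs $A$ and $B$ with nonnegative weights, with $A$ being $(\epsilon,\delta)$-friendly, that admit two representations (2) with the following properties. The two permutations differ on $2m$ vertices, and both perturbations satisfy*
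$$\|R\|<t\delta,\qquad\|R\|_F<\sqrt{2m}\,t\delta .$$

*Proof.* Take $\Gamma=0$ in (12) and multiply both matrices by $\delta$. Apply Lemmas 5 and 6 with $\xi=\pm(1,\dots,1)$. ∎

The case $m=1$ shows that no method can guarantee recovery of $\Pi^*$ if either constant in (7) is raised above its value at $\theta=1$.

For general $m$, any output differs from one of the two permutations on at least $m>\|R\|_F^2/(2t^2\delta^2)$ vertices. Since $t$ can be arbitrarily close to $s$, no method can replace the coefficient $2$ in Theorem 1 by a number below $1/2$.

### D. Computational complexity

When $\Pi^*$ cannot be identified, one may still ask for a best matching. This task becomes hard at the same constant.

**Theorem 4.** *Fix $\epsilon\le1/5$ and $t>0$. Consider the rational instances in which $A$ is $(\epsilon,\delta)$-friendly and (2) holds with $\|R\|\le t\delta$.*

1. *If $t\le s(\epsilon)$, then GM is solvable in polynomial time.*
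2. *If $t>s(\epsilon)$, then GM is NP-hard, even for connected loopless graphs with nonnegative weights. On such instances it is also NP-hard to decide, given a rational $\rho\le t\delta$, whether $\|A-\Pi^\top B\Pi\|\le\rho$ for some $\Pi\in\mathcal P$.*

*Proof.* The first claim follows from Theorem 2 and Remark 1.

For the second, construct (12) from an arbitrary graph $\Gamma$ with $m\ge2$. By Lemma 5 and (13), the instance is admissible with $\delta=1$. By Lemma 6, the solutions of GM are exactly the permutations $\Pi_\xi$ that minimize $u(\xi)$. These encode the maximum cuts of $\Gamma$, and finding a maximum cut is NP-hard [17].

It is also NP-complete to decide whether a graph has a two-colouring in which each vertex has at most one neighbour of its own colour [18]. If $\xi$ is such a colouring, then $\|\Gamma_\xi\|\le1$. Otherwise $\Gamma_\xi$ contains a path with two edges, and $\|\Gamma_\xi\|\ge\sqrt2$.

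The function $\varphi$ has slope at least $1/M$ on $[0,\infty)$. We can therefore compute, in polynomial time, a rational $\rho$ with $\varphi(1)\le\rho<\varphi(\sqrt2)<t$. By Lemma 6, a permutation with disagreement at most $\rho$ exists exactly when such a colouring exists. ∎

## V. Conclusion

For $(\epsilon,\delta)$-friendly graphs with $\epsilon\le1/5$ and unrestricted size, the worst-case noise tolerance of graph matching is exactly $s(\epsilon)\delta$ in the spectral norm and $\sqrt2s(\epsilon)\delta$ in the Frobenius norm. The pseudo-stochastic relaxation attains both values after polar rounding, so no tighter relaxation can improve them. The spectral value also separates polynomial-time solvability from NP-hardness.

We have not determined the threshold for $\epsilon>1/5$, nor its exact value for a prescribed number of vertices. It also remains open whether projection onto $\mathcal P$ reaches the threshold without the polar step.

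## Appendix

### A. Proof of Lemma 2

The claim is equivalent to
$$(\cos\pi a-\cos\pi b)^2+0.99(\sin\pi a-\sin\pi b)^2\ge\frac{4(a^2-b^2)^2}{a^2+b^2}.\tag{15}$$
Replacing $a$ and $b$ by their moduli does not increase the left side and preserves the right side. We may thus assume $0\le b\le a\le1$.

Put $x=1-(a-b)\in[0,1]$. Then $|a+b-1|\le x$. The left side of (15) equals
$$4\cos^2\frac{\pi x}2\,\Big(1-\frac1{100}\cos^2\frac{\pi(a+b)}2\Big)\ \ge\ 4\cos^2\frac{\pi x}2\,\Big(1-\frac{\pi^2x^2}{400}\Big).$$
The product formula for the cosine gives
$$\cos\frac{\pi x}2=\prod_{k\ge0}\Big(1-\frac{x^2}{(2k+1)^2}\Big)\ge(1-x^2)\Big(1-\Big(\frac{\pi^2}8-1\Big)x^2\Big).$$
Since $2(\pi^2/8-1)+\pi^2/400<1/2$, the left side of (15) is at least
$$4(1-x^2)^2\Big(1-\frac{x^2}2\Big)\ge\frac{4(1-x^2)^2}{1+x^2}.$$

The right side of (15) equals
$$\frac{8(a-b)^2(a+b)^2}{(a-b)^2+(a+b)^2}.$$
For fixed $a-b=1-x$, this is nondecreasing in $a+b$. At the largest value $a+b=1+x$, it equals $4(1-x^2)^2/(1+x^2)$. ∎

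### B. Proof of Lemma 5

Put $Z=LF+W+V$, so that $A=MD+Z+T_+/M$ and $\|Z\|\le\omega-1$. We exhibit $n$ approximate eigenpairs.

*The range of $D$.* On the $j$th triple, $MD$ has the eigenvalues $\pm\sqrt{13}(2j+1)M$, with unit eigenvectors $(2,\pm\sqrt{13},3)^\top/\sqrt{26}$. Their entry sums are $1.68\ldots$ and $0.27\ldots$, which lie in $(1/5,5)$. These eigenvalues are at least $7M$ away from each other and from zero. As approximate eigenpairs of $A$, they have residual at most $\omega$.

*The kernel of $D$.* This space has the orthonormal basis $\{\bar z_a,z_a,\psi_{ap}\}$. The compression of $F$ to it vanishes, because $\chi^\top\psi=0$. The compression of $Z$ is therefore the direct sum, over $a$, of two blocks:

- the scalar $La$ on $\bar z_a$, where $\bar z_a^\top\mathbf 1=\sqrt2$;
- the matrix $H-LaI$ on $(z_a,\psi_{a1},\dots,\psi_{aq})$, where the coordinates of $\mathbf 1$ form the vector $b$ of Lemma 4.

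By Lemma 4 and the choice of $L$, the eigenvalues of the compression are more than $1$ apart. The entry sums of its unit eigenvectors have moduli in $(\epsilon,1/\epsilon)$. The margins in these strict inequalities are bounded below in terms of $\epsilon$ and $t$ alone.

Let $(\lambda,x)$ be a unit eigenpair of the compression. Put $x'=x-M^{-1}D^\dagger Zx$, where $D^\dagger$ is the pseudoinverse of $D$ and $\|D^\dagger\|\le1$. Then $\|x'-x\|\le\omega/M$ and $1\le\|x'\|\le2$. Moreover,
$$(A-\lambda I)x'=\frac{T_+x'-(Z-\lambda I)D^\dagger Zx}M ,$$
which has norm at most $4\omega^2/M$.

*Passing to the exact eigenpairs.* Around each of the $n$ approximate eigenvalues, take the interval whose radius is its residual bound. For large $C_0$ these intervals are disjoint. By (F3), each contains an eigenvalue of $A$, and hence exactly one.

A second application of (F3) shows that the unit eigenvectors of $A$ are, up to sign, within $O(\omega^2/M)$ of the vectors listed above. The implied constant is absolute. Their entry sums therefore change by $O(\sqrt n\,\omega^2/M)=O(1/C_0)$. The eigenvalues arising from $\ker D$ also move by $O(1/C_0)$, and all other gaps exceed $M$.

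For sufficiently large $C_0$, every strict inequality in Definition 1 thus holds with $\delta=1$. ∎
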